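# The Types of Strong Light Phase-Resetting in Mean-Field Models of the Circadian Clock

Claude

*Autonomous unpublished manuscript*

## Abstract

Winfree classified the response of a clock to a stimulus by the winding number, or type, of new phase against old phase. Experiments report types 1 and 0. We ask which types a population of coupled cells can produce, using the mean-field Kuramoto model and instantaneous pulses of arbitrary strength and shape. If the pulse reaches every cell, the type immediately afterwards is always 1 or 0, for every symmetric unimodal frequency distribution and every noise level. For Cauchy frequencies, the order parameter after the pulse depends on the one before it through a diffeomorphism of the disc. Each pulse therefore has one critical coherence, with type 0 below it and type 1 above it. The full moment equations preserve the type during relaxation. We also identify two ways in which the dichotomy fails. When noisy cells retain their Cauchy frequencies, relaxation after a suitable second-harmonic pulse turns type 1 into type $-1$. We prove this near the onset of synchrony, and at any supercritical coupling when the frequency spread is small. When some cells are blind to light, every negative type occurs in a balanced two-population model.

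## Introduction

A brief pulse of light shifts the circadian clock by an amount that depends on when it is given. Winfree observed that the resulting curves fall into two topological classes [1, 2]. After a weak pulse the new phase runs once around the cycle as the old phase does (type 1). After a strong pulse it makes no net turn (type 0). Type 0 resetting has also been reported in humans [3].

For a clock with two state variables, this dichotomy follows from the Jordan curve theorem. In higher dimensions the topology of resetting is less constrained [4, 5]. The mammalian clock in the suprachiasmatic nucleus (SCN) consists of thousands of coupled cells. Such a population can show type 0 resetting even when each cell is of type 1, and a critical pulse can suppress its rhythm by desynchronizing it [1, 6, 7]. It is not clear why a population should show no other type.

Most of the theory of collective resetting concerns infinitesimal pulses [8, 9]. Levnajić and Pikovsky treated finite pulses with a sinusoidal phase response curve (PRC) on the Ott–Antonsen manifold [10]. Cestnik and Pikovsky followed transients off that manifold in the absence of Gaussian noise [11]. To our knowledge, the possible types have not been determined for general pulses.

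A related question concerns amplitude. A common rule of thumb says that a less coherent clock is easier to reset [12, 13]. Hannay, Forger and Booth used the $m^2$ ansatz to show that this rule can fail for weak pulses when the cellular PRC has higher harmonics [14]. They attributed the small shifts seen in long days [15] to a change in the coupling between light-sensing and blind cells.

Here we study these questions for pulses of any strength, with no moment closure. There are four results.

1. When every cell receives the pulse and frequencies are symmetric and unimodal, the prompt type is 1 or 0.
2. For Cauchy frequencies, the rule of thumb holds exactly as a statement about the prompt type, whatever the PRC. Without noise this is the Radó–Kneser–Choquet theorem on harmonic maps [16]. The main work is to prove its analogue for the noisy model.
3. With noise and fixed Cauchy frequencies, relaxation can produce type $-1$, however small the frequency spread.
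4. In a two-population model whose couplings depend only on the sender, the coupling ratio of [14] has a sharp threshold for type 0. At balance, every negative type occurs.

## Results

### Formulation of the Model

#### Circadian Model

We work in the continuum limit, in a frame rotating at the mean frequency. A cell with natural frequency $\omega$ obeys

$$d\phi=[\omega+\operatorname{Im}(He^{-i\phi})]\,dt+\sqrt{2D}\,dW,\qquad H=KZ. \tag{1}$$

Here $Z_k$ is the population mean of $e^{ik\phi}$, $Z=Z_1$, and the noises are independent. The frequency density $g$ is even and non-increasing on $[0,\infty)$. Identical cells are also allowed. A bar denotes complex conjugation.

A *rhythm* is a stationary state with $Z=Re^{i\psi}$ and coherence $R>0$. Put $h=KR$. For $D>0$ and $\kappa=h/D$, the cells of frequency $\omega$ have density $p_\omega(\phi-\psi)$, where

$$p_\omega(\phi)=N(\omega)\int_{-\pi}^{\pi}e^{-\omega v/D}\,e^{\kappa[\cos\phi+\cos(\phi+v)]}\,dv. \tag{2}$$

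This is the standard stationary solution in a tilted periodic potential [17]. The normalization $N$ is even, and $p_\omega$ and $\partial_\phi p_\omega$ are bounded uniformly in $\omega$. For $D=0$ we take the weak limit of Eq. 2 at fixed $h$, which is the usual partially locked state. The phase distribution of the whole population is $f=\int p_\omega\,g(\omega)\,d\omega$.

#### Macroscopic Model

Let $g$ be Cauchy with half-width $\gamma$, and prescribe any field $H(t)$. The variable $w=e^{i\phi}$ satisfies

$$dw=[i\omega w+\tfrac12(H-\bar Hw^2)]\,dt+i\sqrt{2D}\,w\circ dW.$$

For $\operatorname{Im}\omega\ge0$ this equation preserves the closed unit disc. If the initial phases are independent of the frequencies, the moments of $w$ are therefore bounded analytic functions of $\omega$ in the upper half-plane. As in [18], averaging over $g$ amounts to setting $\omega=i\gamma$, which gives

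$$\dot Z_k=k\left[-(\gamma+Dk)Z_k+\tfrac12(HZ_{k-1}-\bar HZ_{k+1})\right],\qquad Z_0=1. \tag{3}$$

These are the equations to which [14] applies the $m^2$ ansatz. We keep all of them.

Let $D>0$ and $\nu=\gamma/D$. The Fourier coefficients $R_k$ of $f$ form the bounded solution of $(k+\nu)R_k=\frac\kappa2(R_{k-1}-R_{k+1})$ with $R_0=1$. In terms of modified Bessel functions,

$$R_k=\frac{I_{k+\nu}(\kappa)}{I_\nu(\kappa)},\qquad K=K_c+D\kappa\frac{I_{\nu+2}(\kappa)}{I_{\nu+1}(\kappa)},\qquad K_c=2(\gamma+D). \tag{4}$$

Write $2\pi f(\phi)=\Phi(x)$ with $x=\cos\phi$. The identities $2I_\mu'=I_{\mu-1}+I_{\mu+1}$ and $I_\nu'=I_{\nu+1}+\nu I_\nu/\kappa$ give $\partial_\kappa(I_\nu\Phi)=xI_\nu\Phi+\nu I_\nu/\kappa$. Hence, for $\nu>0$,

$$\Phi(x)=\frac{\nu}{I_\nu(\kappa)}\int_0^\kappa e^{(\kappa-s)x}I_\nu(s)\frac{ds}{s}. \tag{5}$$

For $\nu=0$ we have $\Phi=e^{\kappa x}/I_0(\kappa)$. In both cases $\Phi_x>0$. For $D=0$, $f$ is the Poisson kernel with $R^2=1-2\gamma/K$.

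### Collective Phase Transition Curves

#### Prompt and Final Types

A *pulse* is an orientation-preserving homeomorphism $P$ of the circle, applied to the phases at $t=0$. Light of strength $\epsilon$ acting through a smooth PRC $Q$ gives the time-$\epsilon$ map of $\dot\phi=Q(\phi)$. If every cell receives the pulse while the rhythm is at phase $\psi$, the order parameter jumps to

$$C(\psi)=\int e^{iP(\phi)}f(\phi-\psi)\,d\phi. \tag{6}$$

Let $Z(t,\psi)$ be its subsequent value, which is continuous in both arguments. The *type at time $t$* is the winding number of $\psi\mapsto Z(t,\psi)$ about the origin, defined when this curve avoids the origin. The *prompt type* is that of $C$. The *final type* is $n$ if the type equals $n$ at all sufficiently late times.

A general pulse destroys the analyticity in $\omega$ used above, so we distinguish two models of relaxation.

- In the *frozen model*, each cell keeps its frequency and follows Eq. 1.
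- In the *moment model*, the moments after the pulse evolve by Eq. 3 with $H=KZ$. This is exact for identical cells, and also when $\gamma$ represents Cauchy white noise [11].

In the moment model $|\dot Z|\le(K+\gamma+D)|Z|$, so a nonzero order parameter never vanishes (compare [19] for $\gamma=0$). Thus **in the moment model the type at every time equals the prompt type.**

#### Single Population Case

**Theorem 1.** *Let $g$ be even and unimodal, and let $D\ge0$. For every rhythm and every pulse applied to all cells, the prompt type is 0 or 1 whenever it is defined. If $D>0$, then $C$ is a positively oriented Jordan curve.*

We need two lemmas. The first is the separation argument familiar from proofs of the Radó–Kneser–Choquet theorem [16].

**Lemma 1.** *Let $d$ be continuous with mean zero. Suppose that it is positive on one open arc and negative on the interior of the complementary arc. Then $\int e^{iP}d\,d\phi\ne0$ for every pulse $P$.*

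*Proof.* The images under $e^{iP}$ of the two endpoints determine a chord of the unit circle. Choose a real affine function $\ell$ vanishing on this chord, such that $\ell(e^{iP})$ has the sign of $d$. Then $\int\ell(e^{iP})\,d>0$. This is impossible if both $\int d$ and $\int e^{iP}d$ vanish. ∎

The second lemma says that averaging the displaced peaks $p_\omega$ never splits the population. Its proof counts sign changes, as in the theory of total positivity [20].

**Lemma 2.** *For $D,h>0$ and even unimodal $g$, the density $f$ is even and strictly decreasing on $[0,\pi]$.*

*Proof.* Evenness follows from $p_{-\omega}(\phi)=p_\omega(-\phi)$. Fix $\phi\in(0,\pi)$, and put $d(\omega)=-\partial_\phi(p_\omega+p_{-\omega})$ and $k=\kappa\sin\phi$. Differentiating Eq. 2 and pairing $v$ with $-v$ gives

$$d(\omega)=N(\omega)\int_0^\pi\cosh(\omega v/D)\,j(v)\,[\sin\phi-T(v)\cos\phi]\,dv,$$

where $j>0$ does not depend on $\omega$, and

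$$T(v)=\tan(v/2)\tanh(k\sin v)=(1-\cos v)\frac{\tanh(k\sin v)}{\sin v}.$$

The first expression shows that $T$ increases on $(0,\pi/2]$, and the second that it increases on $[\pi/2,\pi)$. So for some $v_0\in(0,\pi]$ the bracket is positive on $(0,v_0)$ and negative on $(v_0,\pi)$.

For $\omega\ge0$, the ratio $\cosh(\omega v/D)/\cosh(\omega v_0/D)$ decreases in $\omega$ when $v<v_0$ and increases when $v>v_0$. Hence $d(\omega)/[N(\omega)\cosh(\omega v_0/D)]$ is strictly decreasing. Also $d(0)>0$, because $p_0\propto e^{\kappa\cos\phi}$. Therefore $d$ is positive on some $[0,\omega_0)$ and negative beyond it, where $\omega_0$ may be infinite.

By Eq. 5 the lemma holds for every Cauchy distribution, so

$$\int_0^\infty\frac{d(\omega)}{1+\omega^2/\gamma^2}\,d\omega>0\qquad\text{for all }\gamma>0.$$

Letting $\gamma\to\infty$, monotone convergence gives $\int_{\omega_0}^\infty|d|\le\int_0^{\omega_0}d$. Thus $\int_0^a d>0$ for every finite $a>0$. An even unimodal density is a mixture of uniform densities on intervals $[-a,a]$, so $f'(\phi)<0$. ∎

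*Proof of Theorem 1.* Let $D>0$ and $\psi_1\ne\psi_2$. By Lemma 2, $f(\phi-\psi_1)-f(\phi-\psi_2)$ is positive on the open half-circle nearer to $\psi_1$ and negative on the opposite one. Lemma 1 gives $C(\psi_1)\ne C(\psi_2)$, so $C$ is a Jordan curve.

Deform $P$ to the identity by linear interpolation of lifts. This deforms $C$ through Jordan curves to $R_1e^{i\psi}$. Orientation is constant along such a deformation, so $C$ is positively oriented. Its winding number about any point off the curve is 0 or 1.

The argument applies to every $h>0$. For $D=0$, the curve $C$ is a uniform limit of the curves with $D>0$ and the same $h$. If it avoids the origin, it has the same winding number as nearby curves. ∎

#### Coherence and the Rule of Thumb

We now fix $\gamma$ and $D$ and change the coherence through the coupling. Write $C_R$ for the curve in Eq. 6, with $R=0$ corresponding to the uniform distribution.

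**Theorem 2.** *Let the frequencies be Cauchy, with $\gamma,D\ge0$ not both zero. Then $R$ increases from 0 to 1 as $K$ increases from $K_c$ to infinity. For every pulse applied to all cells, the map*

$$Re^{i\psi}\longmapsto C_R(\psi)$$

*is an orientation-preserving diffeomorphism of the open unit disc. In particular, exactly one point $R^*e^{i\psi^*}$ is sent to zero. The prompt type is 0 for $0<R<R^*$ and 1 for $R>R^*$. Below $R^*$, the sets of prompt new phases $\{\arg C_R(\psi)\}$ are nested and can only shrink as $R$ decreases.*

The threshold $R^*$ is positive unless $\int e^{iP}d\phi=0$.

The proof shows that every infinitesimal change in the amplitude and phase of the rhythm changes $f$ by a function with exactly two sign changes. This requires an estimate for

$$A(s)=\frac{sI_\nu'(s)}{I_\nu(s)}=\nu+\frac{sI_{\nu+1}(s)}{I_\nu(s)}.$$

Convexity of such ratios was studied by Simpson and Spector [21]. We also need small values of $\nu$, for which convexity fails.

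**Lemma 3.** *Let $\nu>0$. There is $s_*\in(0,\infty]$ with the following properties.*

*(i) On $(0,s_*)$, $A'$ is strictly increasing with values in $(0,1)$.*

*(ii) On $(s_*,\infty)$, $A'>1$ and $s-A(s)>1/2$.*

*(iii) For $0\le s<\kappa$, $\dfrac{A(\kappa)-A(s)}{\kappa-s}<1+\dfrac1{2\kappa}$.*

*Proof.* Bessel's equation gives $sA'=s^2+\nu^2-A^2$, with $A'(0)=0$ and $A''(0)>0$. Two differentiations give

$$sA'''+2(1+A)A''=2(1-A'^2).$$

Let $s_*$ be the first point where $A'=1$, or infinity if there is none. An integrating factor shows that $A''$ cannot have a first zero at or before $s_*$. This proves (i), and the whole lemma if $s_*=\infty$.

Suppose $s_*<\infty$. Put $E=s-A-\frac12$ and $U=s(A'-1)=-sE'$. Then

$$U=2sE-(E+\tfrac12)^2+\nu^2,\qquad U'=\frac{2A}{s}\Big(\frac{sE}{A}-U\Big). \tag{7}$$

At $s_*$ we have $U=0$ and $U'>0$, so $E(s_*)>0>E(0)$. At any zero of $E$ we have $sE'=\frac14-\nu^2$. When $\nu=\frac12$, the function $E\equiv0$ solves the first equation of Eq. 7 and cannot be crossed. Hence $\nu<\frac12$, and $E$ cannot return to zero after $s_*$. The second equation then gives $U>0$ beyond $s_*$. This proves (ii).

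Next we show that $s_*>3/2$. The Bessel recurrence gives $A-\nu>s^2/(2\nu+2+s^2/4)$. Call the right side $r$ at $s=3/2$, so that $r\le36/41$. At this point

$$A^2-\nu^2>r^2+2\nu r=r^2-\tfrac{41}{16}r+\tfrac94\ge\left(\tfrac{36}{41}\right)^2>\tfrac34 .$$

Thus $A'(3/2)<1$, as required.

At $s_*$, Eq. 7 gives $2s_*E\le(E+\frac12)^2$. Since $E+\frac12<s_*$, we get $E<\frac12$. Since $s_*>3/2$, we then get $E<1-\sqrt3/2<0.14$. Beyond $s_*$ the function $E$ decreases, so $A/s>1-0.64/1.5>0.56$ and $sE/A<\frac14$. Equation 7 now gives $U<\frac14$ everywhere.

If $s\ge\kappa/2$, then $A'-1<1/(2\kappa)$ on $[s,\kappa]$. If $s<\kappa/2$, then

$$\int_s^\kappa(A'-1)\le E(s_*)<\frac14<\frac{\kappa-s}{2\kappa}.$$

Both cases give (iii). ∎

**Lemma 4.** *For $\kappa>0$ and $\nu\ge0$, define $\rho(x)$ by $\kappa\,\partial_\kappa\Phi=(x-\rho)\Phi_x$. Then*

$$J(x):=1-x\rho-(1-x^2)\rho'>0\qquad(-1\le x\le1).$$

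*Proof.* For $\nu=0$ we have $\rho=R$, and the claim is immediate. Let $\nu>0$ and fix $x$. Write Eq. 5 as $\Phi=\int_0^\kappa dm(s)$. Integrating the derivative of $e^{(\kappa-s)x}I_\nu(s)$ gives

$$\int(A(s)-sx)\,dm=\nu. \tag{8}$$

Also $\kappa\,\partial_\kappa\Phi=(\kappa x-A(\kappa))\Phi+\nu$. Put

$$\tau=\kappa-s,\qquad \delta=\frac{A(\kappa)-A(s)}{\kappa-s},$$

and let $\langle\cdot\rangle$ denote the mean under the probability measure $\tau\,dm/\Phi_x$. Then

$$\rho=\langle\delta\rangle>0,\qquad \rho'=\langle\tau\delta\rangle-\langle\tau\rangle\langle\delta\rangle .$$

*Case $\rho<1$.* Let $F(s)=\tau(\delta-\rho)=\int_s^\kappa(A'-\rho)$. By Lemma 3, $F'$ changes sign at most once, from positive to negative. Since $F(\kappa)=0$ and $\int F\,dm=0$, there is $s_0$ with $F\le0$ before $s_0$ and $F\ge0$ after it. Hence

$$\rho'\Phi_x=\int(s_0-s)F\,dm\le0,$$

and $J\ge1-x\rho>0$.

*Case $\rho\ge1$.* Now $\kappa>s_*$, so $\kappa-A(\kappa)>\frac12$. By Eq. 8,

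$$0\ge(1-\rho)\Phi_x=\nu+\int[\kappa-A(\kappa)-s(1-x)]\,dm.$$

This forces $1-x>1/(2\kappa)$. By Lemma 3(iii), $G=1+1/(2\kappa)-\delta$ is positive. Set $y=\kappa\langle G\rangle$. Then $\rho-1=(1-2y)/(2\kappa)$, so $0<y\le\frac12$. Moreover $\rho'=\langle\tau\rangle\langle G\rangle-\langle\tau G\rangle\le y$. Therefore

$$J>(1-x)-(\rho-1)-2(1-x)y=(1-2y)\Big(1-x-\frac1{2\kappa}\Big)\ge0.\qquad∎$$

*Proof of Theorem 2.* For $D=0$ the map is the harmonic extension of $e^{iP}$. The Radó–Kneser–Choquet theorem states that the harmonic extension of a circle homeomorphism is a diffeomorphism of the disc [16].

For $D>0$, regard Eq. 6 as a smooth function $\mathcal C$ of $\xi=\kappa e^{i\psi}\in\mathbb C$. At $\xi\ne0$, measure $\phi$ from $\psi$. Every directional derivative of the density then has the form

$$\frac{\Phi_x}{2\pi}\,\big[\lambda_1(\cos\phi-\rho(\cos\phi))+\lambda_2\sin\phi\big],\qquad(\lambda_1,\lambda_2)\ne0 .$$

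The cross product of the plane curve $(\cos\phi-\rho(\cos\phi),\sin\phi)$ with its velocity is $J>0$. The curve meets the horizontal axis exactly twice, so it turns monotonically once around the origin. Each directional derivative therefore has exactly two zeros, both sign changes. At $\xi=0$ the same is true, because the derivatives are pure first harmonics. All these derivatives have mean zero, so Lemma 1 shows that $\mathcal C$ is a local diffeomorphism.

As $\kappa\to\infty$ we have $R\to1$, so $\mathcal C\to e^{iP(\psi)}$ uniformly. Thus $\mathcal C$ is a proper local diffeomorphism from the plane to the open disc. It is a covering of a simply connected space, and hence a diffeomorphism. Taking $P$ to be the identity shows that $\xi\mapsto Re^{i\psi}$ is also a diffeomorphism. By Eq. 4 and Lemma 3 with $\nu+1$ in place of $\nu$, $K$ increases with $\kappa$.

In both cases the boundary values fix the orientation. The curve $C_R$ encloses the origin exactly when $R>R^*$. Finally, for $R'<R<R^*$ the curve $C_{R'}$ lies inside $C_R$. Every ray from the origin that meets the former also meets the latter. ∎

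### Relaxation with Frozen Frequencies

In the frozen model, fast cells lead the rhythm and slow cells lag behind it. A second harmonic in the PRC partly reverses this arrangement, and the cells later regroup at a reflected phase. This is the echo mechanism described by Ott, Platig, Antonsen and Girvan [22]. We show that the coupling can make the echo permanent.

Let $P_\epsilon$ be the pulse generated by $Q=-\sin2\phi$, so that $\tan P_\epsilon=e^{-2\epsilon}\tan\phi$. Put

$$c_\pm=\frac1{2\pi}\int\cos(P_\epsilon(\phi)\mp\phi)\,d\phi .$$

Since $0<P_\epsilon<\phi$ on $(0,\pi/2)$, symmetry shows that $c_+$, $c_-$ and $\int\cos2P_\epsilon$ are positive. As $\epsilon\to\infty$, both $c_\pm$ tend to $2/\pi$.

**Theorem 3.** *Consider the frozen model with Cauchy frequencies and $\gamma,D>0$. The pulse $P_\epsilon$ has prompt type 1 and final type $-1$ in each of the following cases.*

*(a) The parameters $\gamma,D,\epsilon$ are fixed with $c_+\le\big(1+\frac{\gamma}{2D}\big)c_-$, and $K>K_c$ is sufficiently close to $K_c$.*

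*(b) The parameters $D$ and $K>2D$ are fixed, $\gamma$ is sufficiently small, and $\epsilon$ is sufficiently large depending on $\gamma$.*

*In both cases $\liminf_{t\to\infty}|Z(t,\psi)|>0$ for every $\psi$.*

The condition in (a) holds for any ratio $\gamma/D$ once the pulse is strong enough. It also holds for any $\epsilon>0$ once $\gamma/D$ is large enough.

The claim about the prompt type follows from Theorem 1. Indeed $C(\psi+\pi)=-C(\psi)$, so the Jordan curve $C$ avoids the origin and has odd winding number. The rest of this section determines the final type.

#### Separating the Echo

Below, $M$ and $\lambda$ denote positive constants depending only on $D$ and an upper bound for $K$. The value of $M$ may change from line to line.

Drive a comparison population by the actual field $H=KZ(t)$. Give it the same overall phase distribution just after the pulse, but make its phases independent of its frequencies. Its moments $a_k$ obey Eq. 3. Write $a=a_1$, $\beta=Z-a$ and $\mu=(K-K_c)/2>0$. Then

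$$\dot a=\mu a-\tfrac K2\bar aa_2+\tfrac K2(\beta-\bar\beta a_2),\qquad \dot a_2=-(2\gamma+4D)a_2+Ha-\bar Ha_3. \tag{9}$$

In a frame rotating at $\omega$, each cell is a Brownian motion on the circle with drift bounded by $K$. Its time-one transition density has a positive lower bound independent of $\omega$, so it forgets its initial law exponentially fast in total variation. The pulse does not increase total variation distances. Hence

$$|\beta(t)|\le M\eta e^{-2\lambda t},\qquad \eta=\int\|p_\omega-f\|_{L^1}\,g\,d\omega. \tag{10}$$

**Lemma 5.** *There is $c>0$, with the same dependence as $M$, with the following property. If $\eta e^{-2\lambda T}<c\,|a(T)|$, then $|\beta(t)|<|a(t)|$ for all $t\ge T$, and $\liminf|Z|>0$.*

*Proof.* By Eq. 9, almost everywhere,

$$|a|'\ge(\mu-\tfrac K2|a_2|)|a|-K|\beta|,\qquad |a_2|'\le-4D|a_2|+2K(|a|+|\beta|).$$

For $V=|a|\exp(-K|a_2|/(8D))$ the terms in $|a_2|$ cancel, leaving

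$$\dot V\ge\mu V-MV^2-M|\beta|. \tag{11}$$

Fix this $M$, enlarging it so that $M\ge\lambda$. Let $w=\frac\lambda{2M}V(T)e^{-\lambda(t-T)}$. Then $Mw\le\lambda/2$, and for small $c$, Eq. 10 gives $M|\beta|\le\lambda w/2$. Thus $w$ is a subsolution of Eq. 11, and $|a|\ge V\ge w>|\beta|$. Also $|\beta|/V\to0$, so Eq. 11 gives $\liminf V\ge\mu/M$. ∎

If the hypothesis holds for every $\psi$, the final type is the winding number of $a(T,\cdot)$.

We compute $a(T)$ by linearizing where it is small. Let $z(\omega)=\int e^{iP_\epsilon}p_\omega(\phi-\psi)\,d\phi$. Choose $b_0\in[0,1]$, and put

$$b(t)=b_0e^{-(2\gamma+4D)t},\qquad \beta^0(t)=\int(z(\omega)-a(0))\,e^{(i\omega-D)t}g\,d\omega .$$

Let $\sigma=|a(0)|+\eta+|a_2(0)-b_0|$. Gronwall's inequality gives $|a|+|Z|+|a_2-b|=O(\sigma e^{Mt})$.

At each frequency, the differences $\Delta_k$ between the moments of the two populations satisfy $\dot\Delta_1=(i\omega-D)\Delta_1-\frac12\bar H\Delta_2$ and $|\Delta_2|\le\|p_\omega-f\|_{L^1}$. Hence $\beta=\beta^0+O(\sigma^2e^{Mt})$. It follows that

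$$a=X+iY+O(\sigma^2e^{Mt}), \tag{12}$$

where $X(0)+iY(0)=a(0)$ and

$$\dot X=(\mu-\tfrac K2b)X+\tfrac K2(1-b)\operatorname{Re}\beta^0,\qquad \dot Y=(\mu+\tfrac K2b)Y+\tfrac K2(1+b)\operatorname{Im}\beta^0. \tag{13}$$

#### Near the Onset of Synchrony

*Proof of Theorem 3(a).* Let $K\downarrow K_c$, so that $R\to0$, and put $\Gamma=\gamma+D$. The operator $(D\partial_\phi^2-\omega\partial_\phi)^{-1}\partial_\phi$ has norm at most $1/D$ on $L^2$. Iterating the stationary equation therefore gives, in $L^2$ and uniformly in $\omega$,

$$2\pi p_\omega=1+2\operatorname{Re}(\zeta e^{-i\phi})+O(R^2),\qquad \zeta=\frac{KR}{2(D-i\omega)} .$$

Thus $z=c_+\zeta e^{i\psi}+c_-\bar\zeta e^{-i\psi}+O(R^2)$. With $b_0=\frac1{2\pi}\int\cos2P_\epsilon$, we have $\sigma=O(R)$. Residue calculus gives

$$\frac{a(0)}R\to c_+e^{i\psi}+c_-e^{-i\psi},\qquad \frac{\beta^0}{R}\to c_-B(t)e^{-i\psi},\qquad B(t)=2\gamma\int_0^te^{-\Gamma(t-s)-2Ds}ds .$$

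Note that $B\ge0$ and $\Gamma\int_0^\infty B=\gamma/D$. Put $\Lambda(t)=\Gamma\int_0^tb$, which lies in $[0,\frac12]$.

By Eqs. 12 and 13, for fixed $T$ we have $a(T)/R\to x_T\cos\psi+iy_T\sin\psi$ uniformly in $\psi$. Here

$$x_T\ge e^{-1/2}(c_++c_-),\qquad e^{-\Lambda(T)}y_T=c_+-c_--c_-\Gamma\int_0^T(1+b)e^{-\Lambda}B\,dt .$$

As $T\to\infty$, the last expression has a limit at most $c_+-(1+e^{-1/2}\gamma/D)c_-$. This is negative because $e^{-1/2}>\frac12$.

For large $T$ the limiting curve is therefore a clockwise ellipse, whose distance from the origin is bounded below independently of $T$. Since $\eta=O(R)$, we can choose $T$ large and then $K$ close to $K_c$ so that Lemma 5 applies at every $\psi$. ∎

#### Small Frequency Spread

Define

$$S_\omega(\psi)=\int\operatorname{sgn}(\cos\phi)\,p_\omega(\phi-\psi)\,d\phi,\qquad S=\int S_\omega\, g\,d\omega .$$

Pairing $\phi$ with $\pi-\phi$ and using Lemma 2 shows that $S$ has the sign of $\cos\psi$. For $\omega>0$ and $0<\phi<\pi$, Eq. 2 gives

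$$p_\omega(\phi)-p_\omega(-\phi)=2Ne^{\kappa\cos\phi}\int_0^\pi\sinh(\omega v/D)\big[e^{\kappa\cos(\phi-v)}-e^{\kappa\cos(\phi+v)}\big]dv>0 .$$

Consequently

$$S_\omega(\pi/2)=-S_{-\omega}(\pi/2)<0\qquad(\omega>0). \tag{14}$$

*Proof of Theorem 3(b).* As $\gamma\to0$, Eq. 4 shows that $\kappa$ has a positive limit. Equation 2 gives $\|p_\omega-p_0\|_{L^1}\le M\min(1,|\omega|)$, so $\eta=O(\gamma\log(1/\gamma))$. Choose $T=\sqrt{\log(1/\gamma)}$. Then

$$e^{MT}=\gamma^{-o(1)},\qquad \eta e^{-2\lambda T}=o(\gamma).$$

Take $\epsilon$ so large that $\|e^{iP_\epsilon}-\operatorname{sgn}\cos\|_{L^1}\le\gamma^2$. Up to errors $O(\gamma^2)$, we then have $z(\omega)=S_\omega(\psi)$, $a(0)=S(\psi)$ and $a_2(0)=1$. We treat two ranges of $\psi$.

*Range $|S(\psi)|\ge\gamma^{3/4}$.* Let $\tilde a_k$ solve the moment model, starting from the law on $\{0,\pi\}$ with first moment $S(\psi)$. These moments stay real, and $\tilde a_1(T)/S(\psi)\ge e^{-KT/2}$.

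Couple this population to the comparison population, using the same frequencies and noises. The mean distance $d$ between paired phases satisfies $d(0)=O(\gamma^2)$ and $\dot d\le2Kd+K|\beta|$. So $|a(T)-\tilde a_1(T)|\le\gamma^{1-o(1)}$. Hence $\operatorname{Re}a(T)$ has the sign of $\cos\psi$ and modulus at least $\gamma^{3/4+o(1)}$.

*Range $|S(\psi)|<\gamma^{3/4}$.* The function $S$ converges uniformly to its counterpart for identical cells, which vanishes only at $\pm\pi/2$. So $\psi=\pm\pi/2+o(1)$, and by the half-turn symmetry we may take the plus sign.

Use Eqs. 12 and 13 with $b_0=1$. The error in Eq. 12 is $\gamma^{3/2-o(1)}$. Also $Y(0)=O(\gamma^2)$, and

$$\operatorname{Im}\beta^0=e^{-Dt}\int_0^\infty[S_\omega(\psi)-S_{-\omega}(\psi)]\sin(\omega t)\,g\,d\omega+O(\gamma^2).$$

After division by $\gamma$, the integrand is bounded by $M(1+t)\min(1,\omega^{-2})$. Put $\Lambda(t)=\int_0^t(\mu+\frac K2b)\ge0$. Dominated convergence gives, uniformly over this range,

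$$\frac{e^{-\Lambda(T)}Y(T)}\gamma\longrightarrow\frac2\pi\int_0^\infty\frac{S_\omega(\pi/2)}{\omega^2}\int_0^\infty L(t)\sin(\omega t)\,dt\,d\omega .$$

Here $L=\frac K2(1+b)e^{-\Lambda-Dt}$, and the right side is evaluated at $\gamma=0$. The function $L$ is positive, integrable and strictly decreasing, so its sine transform is positive. By Eq. 14 the limit is negative. Thus $\operatorname{Im}a(T)$ has the sign of $-\sin\psi$ and modulus at least a constant times $\gamma$.

In neither range is $a(T,\psi)$ a non-positive multiple of $e^{-i\psi}$. Its winding number is therefore $-1$. Its modulus is at least a constant times $\gamma$, so Lemma 5 completes the proof. ∎

### Partial Light Input and Seasonal Effects

Following [14], we now divide the SCN into a ventral population, which receives the pulse, and a dorsal population, which does not. Each follows Eq. 3 with the same mean frequency and the same $\gamma\ge0$ and $D>0$.

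We assume that the coupling strengths $K_{\text{from},\text{to}}$ are positive and depend only on the sender, so that $K_{vv}=K_{vd}$ and $K_{dd}=K_{dv}$. Both populations then feel the field

$$H=K_{vd}Z^v+K_{dv}Z^d .$$

Let $K=K_{vd}+K_{dv}>K_c$, and let $R$ be the corresponding coherence. The ratio $\alpha=K_{vd}/K_{dv}$ is the parameter proposed in [14] to decrease in long days.

The weighted moments $(\alpha Z_k^v+Z_k^d)/(1+\alpha)$ obey the single-population moment model. Hence the type of $H$ is constant after the pulse, and equals the winding number of

$$\alpha C(\psi)+Re^{i\psi}. \tag{15}$$

Either population alone has the same final type. Indeed $Z^v-Z^d\to0$ uniformly, as in Eq. 10, while Eq. 11 with $\beta=0$ keeps $|H|$ bounded below.

**Theorem 4.** *In this two-population model:*

*(a) if $\alpha\le R$, every pulse has type 1;*

*(b) if $\alpha>R$, some pulse has type 0;*

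*(c) if $\alpha\ge1$, some pulse has type $-1$;*

*(d) if $\alpha=1$, every integer less than or equal to 1 is the type of some pulse.*

*Proof.* (a) Since $|C|<1$, the second term of Eq. 15 dominates.

(b) For strong pulses with $Q=-\sin\phi$, we have $C\to1$ uniformly. The circle $\alpha+Re^{i\psi}$ does not enclose the origin.

(c) Take $P=P_\epsilon+\pi$. As $\epsilon\to\infty$, Eq. 15 tends uniformly to $Re^{i\psi}-\alpha S(\psi)$, whose imaginary part is $R\sin\psi$. By Lemma 2,

$$S(0)-R=\int_{-\pi/2}^{\pi/2}(1-\cos\phi)\,[f(\phi)-f(\pi-\phi)]\,d\phi>0 .$$

The real part is therefore negative at $\psi=0$ and positive at $\psi=\pi$. The winding number is $-1$.

(d) The identity has type 1. For $n\ge1$ and small $\epsilon>0$, take $P=\phi+\pi+2\epsilon\cos n\phi$. Then Eq. 15 equals

$$-i\epsilon\big[R_{n+1}e^{i(n+1)\psi}+R_{n-1}e^{-i(n-1)\psi}\big]+O(\epsilon^2).$$

The stationary recurrence gives $R_{n-1}>R_{n+1}>0$, so the type is $1-n$. ∎

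## Discussion

Theorem 1 gives a reason for Winfree's dichotomy that does not require a two-variable clock. A pulse preserves the cyclic order of the cells, and their phase distribution has a single peak. Together these facts make the prompt resetting curve simple.

Theorem 2 identifies the form in which the rule of thumb survives higher harmonics. The size of a weak phase shift need not vary monotonically with coherence [14]. In the Cauchy model the prompt type does. Weakening the coupling can change it only once, from type 1 to type 0, whatever the cellular PRC.

Partial light input adds a second control. In the model of Theorem 4, lowering $\alpha$ below $R$ rules out type 0 for a single pulse of any brightness. A long-day clock can thus be less coherent than a short-day clock and still lose strong resetting. This extends the coupling hypothesis of [14] beyond weak pulses.

The negative types offer a possible experimental signature. Frozen Cauchy frequencies and Cauchy white noise give identical stationary phase distributions and identical prompt responses. Yet only the former can give type $-1$ when every cell receives the pulse. Our examples use either a pure second harmonic or shifts of about half a cycle. We have not shown that a measured mammalian light PRC produces them.

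Several questions remain. We assumed instantaneous pulses, sinusoidal all-to-all coupling and infinitely many cells. We determined the type at all late times without proving that the mean phase converges. We do not know which other frequency distributions satisfy Theorem 2, or whether type $-1$ occurs throughout the parameter range of the frozen model. Extending Theorem 4 to general couplings and a nonzero ventral–dorsal phase gap would connect the type of resetting directly to the encoding of day-length.
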